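# LAGRANGE MULTIPLIERS FOR NONLINEAR TIME-LAG SYSTEMS WITH A FIXED FINAL FUNCTION UNDER A KALMAN RANK CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider optimal control of a smooth nonlinear time-lag system to a prescribed final function. The lags are arbitrary constants, and there may be fewer controls than state variables. The state equation is measured in a Sobolev norm whose order rises by one on each of the last few lag intervals. Under a Kalman rank condition, a maximum principle with nonzero multipliers is proved for optimal controls which, on these intervals, have the matching regularity and stay inside the control set. For control-affine systems with a smoothly continuable target, a second rank condition makes the regularity automatic. Near an equilibrium of such a system where both conditions and spectral controllability hold, and for long enough horizons, the multipliers are normal and unique, and the shifted penalty method for the minimum energy problem converges linearly. A quadratic example shows that without the first rank condition there may be no nonzero multiplier, even among distributions.

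## 0. INTRODUCTION

Kurcyusz [13] proved that the method of multipliers solves all feasible minimum norm problems with a given linear constraint operator in Hilbert space exactly when the operator has closed range. He illustrated this on linear time-lag systems steered to a final function, fitting the norm of final functions to each system by hand.

For nonlinear systems even the existence of multipliers is a difficulty. The question goes back to [4] [11] [12]; see also [1] [5] [7] [8]. Let $n$ be the number of state variables and $m$ the number of controls. If $m<n$, the attainable subspace of the linearized system is a proper subspace of $W^{1,2}$ [3]. When it is not dense, the multiplier rule holds with zero cost multiplier and says nothing about the cost. When it is dense, it is not closed, and Lyusternik's theorem does not apply. To my knowledge, the general nonlinear theorems which escape this alternative all need $m\ge n$. Closedness for linear systems is studied in [14], and nonlinear null controllability in [18]. Recent maximum principles such as [6] have finite dimensional end conditions.

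The aim here is to remove the restriction $m\ge n$. The final function is imposed exactly, and the state equation becomes the constraint. Its residual is measured in a *staircase norm*, which depends only on the horizon, the longest lag and one integer $\nu$. Let $B$ be the control matrix of the linearization and $A$ the matrix of the longest lag. The classical condition $\operatorname{rank}B=n$ is replaced by the time-varying form of

$$\operatorname{rank}\,[B,AB,\dots,A^{\nu-1}B]=n,$$

which a single control can satisfy.

Section 2 shows that this condition gives a closed range of finite codimension. Section 3 contains the maximum principle and the theorem on automatic regularity. Section 4 treats normality and the method of multipliers near an equilibrium. Section 5 gives a class of single-input systems for which no smallness is needed, and a counterexample to the multiplier rule without the rank condition.

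Several ingredients are borrowed. Penalizing the state equation is due to Balakrishnan [2]. Giving different orders to different equations and unknowns is the device of Douglis and Nirenberg [9], also used for differential-algebraic equations [17]. The pair $(A,B)$ and spectral controllability occur in the linear theory of approximate controllability [15]. The use of chattering controls [19] and of the implicit function theorem for the method of multipliers (compare [10]) is standard.

## 1. PRELIMINARIES

Let $0=h_0<h_1<\dots<h_r=1$ be the lags. Put $\delta=1-h_{r-1}$ and $x[t]=(x(t-h_0),\dots,x(t-h_r))$. The problem is

$$\text{minimize}\quad Q=\int_0^T f_0(t,x(t),u(t))\,dt \tag{1.1}$$

subject to

$$\dot x(t)=f(t,x[t],u(t)),\qquad u(t)\in U\quad\text{a.e. in }[0,T], \tag{1.2}$$

$$x=\varphi_0\ \text{ on }[-1,0],\qquad x=\varphi_1\ \text{ on }[T-1,T]. \tag{1.3}$$

Here $x(t)\in\mathbb R^n$, the set $U\subset\mathbb R^m$ is arbitrary, $f$ and $f_0$ are $C^\infty$, and $\varphi_0$ is continuous. A *process* is a solution $(x,u)$ of (1.2), (1.3) with $u\in L^\infty$. It is *optimal* if it minimizes $Q$ among the processes whose trajectories lie in some uniform neighborhood of $x$.

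Along a process, let $A_i(t)$ and $B(t)$ be the derivatives of $f$ with respect to $x(t-h_i)$ and $u$. Let $A=A_r$ and

$$\Gamma_j(t)=\big[B(t),\ A(t)B(t-1),\ \dots,\ A(t)\cdots A(t-j+2)B(t-j+1)\big].$$

Throughout, $\nu\ge2$ is an integer with $\theta=T-\nu>0$. We shall use two conditions, each meant for some $c>0$ and almost all $t\in(T-1,T)$:

$$\Gamma_\nu(t)\Gamma_\nu(t)^{\mathsf T}\ge cI, \tag{C1}$$

$$\Gamma_{\nu-1}(t)^{\mathsf T}\Gamma_{\nu-1}(t)\ge cI. \tag{C2}$$

Fix also a smooth function $\chi$ equal to $1$ for $t\le\theta$ and to $0$ for $t\ge\theta+\frac12$.

For $q\in\{1,2,\infty\}$ define the *staircase spaces* of scalar, vector or matrix functions

$$\mathcal E^q=\{g\in L^q(0,T):\ g\in W^{k,q}(\theta+k,T),\ k=1,\dots,\nu-1\},$$

$$\mathcal E^q_T=\{g\in\mathcal E^q:\ g^{(j)}(T)=0,\ j=0,\dots,\nu-2\}.$$

Let $g^\sharp$ equal $g$ on $(0,\theta+1)$ and $g^{(k)}$ on $I_k=(\theta+k,\theta+k+1)$. Integration backwards from $T$ shows that $g\mapsto g^\sharp$ is an isomorphism of $\mathcal E_T^q$ onto $L^q(0,T)$. The *staircase norm* is $\|g\|_{(q)}=\|g^\sharp\|_{L^q}$.

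We note three facts.

(i) $\mathcal E^\infty$ is a Banach algebra on which smooth functions act smoothly by composition, and $\mathcal E^q_T$ is a module over it.

(ii) $C_c^\infty(0,T)$ is dense in $\mathcal E_T^1$. Indeed, extend $g$ by zero beyond $T$, shift it slightly to the left, mollify, and cut off near $0$.

(iii) If a process has $u\in\mathcal E^\infty$, then (1.2) gives $x\in W^{k+1,\infty}(\theta+k,T)$ by induction on $k$. Hence $x(\cdot-h_i)$, $A_i$ and $B$ belong to $\mathcal E^\infty$.

For $\sigma\in\{0,\theta\}$, let $P^q_\sigma$ be the space of $\mathbb R^n$-valued elements of $\mathcal E_T^q$ vanishing before $\sigma$. Let $Y^q_\sigma$ be the space of pairs $y=(\xi,\eta)$ such that $\xi$ is absolutely continuous and vanishes on $[-1,\sigma]\cup[T-1,T]$, $\eta$ vanishes before $\sigma$, and $\dot\xi,\eta\in\mathcal E^q_T$. It is normed by $\|(\dot\xi,\eta)\|_{(q)}$. For such pairs $\xi(\cdot-h_i)\in\mathcal E^q_T$. So if $A_i,B\in\mathcal E^\infty$, the formula

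$$\Lambda(\xi,\eta)=\dot\xi-\sum_{i}A_i\,\xi(\cdot-h_i)-B\eta$$

defines a bounded operator $\Lambda:Y_\sigma^q\to P_\sigma^q$.

An *adjoint trajectory* is an element $\psi\in(P_0^1)^*$, that is,

$$\langle\psi,z\rangle=\int_0^Tp\cdot z^\sharp\,dt\qquad\text{with } p\in L^\infty .$$

By (ii), $\psi$ is determined by the distribution it defines on $(0,T)$. It is a bounded function on $(0,\theta+1)$, and by (i) it can be multiplied by elements of $\mathcal E^\infty$. The equations of the multiplier rule therefore make sense in distributions:

$$\dot\psi(t)=-\sum_i(A_i^{\mathsf T}\psi)(t+h_i)+\lambda\nabla_xf_0\qquad\text{on }(0,T-1), \tag{1.4}$$

$$B^{\mathsf T}\psi=\lambda\nabla_uf_0 . \tag{1.5}$$

## 2. THE LINEARIZED EQUATION IN STAIRCASE NORMS

In this section $A_i,B$ are any matrices in $\mathcal E^\infty$.

**Theorem 2.1**

*Suppose (C1) holds. There is a linear operator $R:P^q_\sigma\to Y^q_\sigma$, bounded for $q=1,2,\infty$, such that*

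$$\Lambda R=I+K,\qquad \|Kz\|_{(\infty)}\le c\|z\|_{(1)}, \tag{2.1}$$

*and $K$ is compact for $q=2,\infty$. Thus for $q=2,\infty$ the range of $\Lambda$ is closed and has finite codimension.*

*Conversely, if there is one lag or the coefficients are constant, finite codimension for $q=2$ implies (C1).*

**Proof.** For $s\in(0,1)$ and $k=0,\dots,\nu-1$ write

$$a_k(s)=\xi^{(k+1)}(\theta+k+s),\quad b_k(s)=\eta^{(k)}(\theta+k+s),\quad B_k(s)=B(\theta+k+s).$$

Then $a_{\nu-1}=0$; put also $a_{-1}=0$. Functions of $s$ are taken to be zero for $s>1$. Define

$$(\mathcal T_ka)(s)=\sum_{i\ge1}A_i(\theta+k+s)\,a(s+1-h_i).$$

By the Leibniz formula, $(\Lambda y)^\sharp$ is the sum of a principal part and a remainder. The principal part is $\dot\xi-B\eta$ on $(\sigma,\theta)$ and $a_k-\mathcal T_ka_{k-1}-B_kb_k$ on $I_k$. The remainder is a finite sum of bounded coefficients multiplied by translates of the following functions:

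- $\xi$ itself;
- $\xi^{(j)}$ restricted to $(\theta+l,T)$, with $j\le l$;
- $\eta^{(j)}$ restricted to $(\theta+l,T)$, with $j<l$.

Their $W^{1,q}$ norms are bounded by a multiple of $\|y\|$. So the remainder, as a map into $L^\infty$, is bounded for $q=1$ and compact for $q=2,\infty$.

We now invert the principal part. Given $z$, let $z_k(s)=z^\sharp(\theta+k+s)$. On $(\sigma,\theta)$ take $\dot\xi=z$ and $\eta=0$. The equations

$$a_k-\mathcal T_ka_{k-1}-B_kb_k=z_k$$

determine $a_0,\dots,a_{\nu-2}$ from $b=(b_{\nu-1},\dots,b_0)$, and the last of them becomes

$$\mathcal Gb:=\sum_k\mathcal T_{\nu-1}\cdots\mathcal T_{k+1}B_kb_k=-\sum_k\mathcal T_{\nu-1}\cdots\mathcal T_{k+1}z_k . \tag{2.2}$$

Collecting the terms which involve only the longest lag, we get

$$(\mathcal Gb)(s)=\Gamma_\nu(T-1+s)\,b(s)+(Nb)(s),$$

where $(Nb)(s)$ is a finite sum of bounded matrices times values $b(s+d)$ with $d\ge\delta$. By (C1), the right inverse $\Gamma^+=\Gamma_\nu^{\mathsf T}(\Gamma_\nu\Gamma_\nu^{\mathsf T})^{-1}$ is bounded. The operator $N\Gamma^+$ advances the argument by at least $\delta$, so it is nilpotent. Hence $\Gamma^+(I+N\Gamma^+)^{-1}$ is a right inverse of $\mathcal G$ in every $L^q$.

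This determines $\dot\xi^\sharp$ and $\eta^\sharp$, hence $\eta$ and $\xi(t)=-\int_t^T\dot\xi$. The function $\xi$ vanishes on $[T-1,T]$ and is constant before $\sigma$. Put $Rz=(\xi-\chi\,\xi(\sigma),\eta)$. The correction has finite rank and $|\xi(\sigma)|\le c\|z\|_{(1)}$, so (2.1) follows. The range of $\Lambda$ contains that of $I+K$, which is closed and has finite codimension.

For the converse, finite codimension passes from $\Lambda$ to its principal part, and by (2.2) to $\mathcal G$. On $(1-\delta,1)$ the operator $\mathcal G$ is multiplication by $\Gamma_\nu$. So multiplication by $\Gamma_\nu\Gamma_\nu^{\mathsf T}$ is Fredholm in $L^2(1-\delta,1)$. A multiplication operator on an interval has only essential spectrum, so it is invertible. This is (C1) if $\delta=1$ or $\Gamma_\nu$ is constant. ∎

Let $\mathcal N$ be the space of *abnormal* adjoint trajectories: those which satisfy (1.4), and (1.5) on $(0,T)$, with $\lambda=0$.

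**Proposition 2.1**

*Under (C1), $\mathcal N$ is the annihilator of $\Lambda Y_0^q$ for $q=2,\infty$. Thus it is finite dimensional, and it is zero exactly when $\Lambda:Y_0^q\to P_0^q$ is onto.*

**Proof.** An annihilating functional satisfies $\psi=-\psi K$, so it is an adjoint trajectory by (2.1). The homogeneous equations say that $\psi\Lambda$ vanishes on $C_c^\infty(0,T-1)\times C_c^\infty(0,T)$. These pairs are dense in $Y_0^1$: apply (ii) to $\dot\xi$ and $\eta$, and restore $\int\dot\xi=0$ by a small multiple of a bump in $(0,\theta)$. ∎

For constant matrices we use the condition of spectral controllability:

$$\operatorname{rank}\Big[sI-\sum_iA_ie^{-sh_i},\ B\Big]=n\qquad\text{for all }s\in\mathbb C. \tag{C3}$$

**Theorem 2.2**

*If the coefficients are constant, (C1) and (C3) hold, and $T>n$, then $\Lambda:Y^q_0\to P^q_0$ is onto for $q=2,\infty$.*

**Proof.** Let $\psi\in\mathcal N$. It is bounded on $(0,\theta+1)$ and hence Lipschitz on $(0,\theta)$. So it can be continued to $(-\infty,T)$ by solving (1.4) backwards.

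Put $D=d/dt$ and $\Delta=\det(DI+\sum A_i^{\mathsf T}e^{h_iD})$. Applying the adjugate matrix to (1.4) gives $\Delta\psi=0$ on $(-\infty,T-n)$. The distribution $w=B^{\mathsf T}\psi$ vanishes on $(0,T)$; extend it by zero to the right. Then $\Delta w=0$ on $(-\infty,T-n)\cup(0,\infty)=\mathbb R$. Now $\Delta$ is convolution with a nonzero distribution of compact support, and the support of $w$ is bounded above. By Titchmarsh's convolution theorem, $w=0$.

Left shifts are bounded in $\mathcal E_T^1$, so it follows that $\psi(\cdot-a)\in\mathcal N$ for all $a\ge0$. Being finite dimensional, $\mathcal N$ is then invariant under $D$. If $\mathcal N\ne\{0\}$, its complexification contains some $e^{-st}v$ with $v\neq0$. Substitution in (1.4), (1.5) contradicts (C3). ∎

## 3. THE MAXIMUM PRINCIPLE

**Theorem 3.1**

*Let $(\hat x,\hat u)$ be an optimal process which satisfies (C1) and has $\hat u\in\mathcal E^\infty$. Suppose that on $(\theta,T)$ the values of $\hat u$ lie in a compact subset of the interior of $U$.*

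*Then there are $\lambda\ge0$ and an adjoint trajectory $\psi$, not both zero, such that (1.4) holds, (1.5) holds on $(\theta,T)$, and for almost all $t\in(0,\theta)$*

$$\hat u(t)\ \text{ maximizes }\ \psi(t)\cdot f(t,\hat x[t],u)-\lambda f_0(t,\hat x(t),u)\ \text{ over }u\in U. \tag{3.1}$$

If $U$ is open, (3.1) extends (1.5) to all of $(0,T)$. In that case $\lambda=0$ is possible only when the finite dimensional space $\mathcal N$ is nonzero.

**Proof.**

*Step 1. Reduction to finitely many constraints.* Write $Y=Y^\infty_\theta$ and $P=P_\theta^\infty$. For $k\in C[-1,\theta]$ let $\tilde k$ be its continuation by $\chi(t)k(\theta)$. For $y=(\xi,\eta)\in Y$ put $x=\hat x+\tilde k+\xi$ and $u=\hat u+\eta$. Define

$$\Phi(k,y)=\dot x-f(t,x[t],u)\quad\text{on }(\theta,T),$$

$$G(k,y)=\int_\theta^T\big(f_0(t,x,u)-f_0(t,\hat x,\hat u)\big)dt .$$

On $(\theta,T)$ the increments of all arguments of $f$ lie in $\mathcal E_T^\infty$. By (i) and (iii), therefore,

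$$H(k,\gamma,y)=\big(\gamma+G(k,y),\ \Phi(k,y)\big),\qquad\gamma\in\mathbb R,$$

is a $C^1$ map into $\mathbb R\times P$, with $H(0)=0$ and $\Phi_y=\Lambda$. Here and below derivatives are taken at zero.

By Theorem 2.1, $H_y$ has a right inverse modulo compact operators. So its range $M$ is closed and has a finite dimensional complement $M'$, and $H_y$ has a bounded right inverse $R_0:M\to Y$. Let $\pi$ project onto $M'$ along $M$. The implicit function theorem solves $(I-\pi)H(k,\gamma,R_0w)=0$ for $w=w(k,\gamma)\in M$. The $C^1$ map

$$F(k,\gamma)=H\big(k,\gamma,R_0w(k,\gamma)\big)\in M'$$

has derivative $F'(k,\gamma)=\pi H'(k,\gamma,0)$.

Suppose a change of control on $(0,\theta)$ changes the trajectory by a small $k$ and the cost on $(0,\theta)$ by a small $\gamma$. Then

$$F(k,\gamma+s)\ne0\qquad\text{for all small } s>0. \tag{3.2}$$

Otherwise we would obtain a nearby process whose cost is lower by $s$.

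*Step 2. Separation.* For $g\in L^1(0,\theta)$ let $k^g$ solve $\dot k=\sum A_ik(\cdot-h_i)+g$ with zero initial function. For a bounded measurable $v:(0,\theta)\to U$, let $\Delta_vf$ and $\Delta_vf_0$ be the changes of $f$ and $f_0$ along $\hat x$ when $v$ replaces $\hat u$. Put

$$k_v=k^{\Delta_vf},\qquad\gamma_v=\int_0^\theta(\nabla_xf_0\cdot k_v+\Delta_vf_0)\,dt .$$

We claim that the convex cone generated by $F'(0,1)$ and all $F'(k_v,\gamma_v)$ is not the whole of $M'$.

Suppose it is. Then finitely many $v_1,\dots,v_d$ suffice, and the linear map

$$J(\alpha,s)=\sum_l\alpha_lF'(k_{v_l},\gamma_{v_l})+sF'(0,1)$$

takes $\mathbb R^{d+1}_+$ onto $M'$. So $J$ has a linear right inverse $J^+$ and a strictly positive null vector $\beta$.

For small $\alpha\ge0$, mix the right-hand sides and the costs of $v_l$ and $\hat u$ with weights $\alpha_l$ and $1-\sum\alpha_l$. The increments of trajectory and cost on $(0,\theta)$ are

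$$(k(\alpha),\gamma(\alpha))=\sum\alpha_l(k_{v_l},\gamma_{v_l})+o(|\alpha|).$$

Next divide $(0,\theta)$ into $j$ equal cells. In each cell use $v_1,\dots,v_d$ on consecutive fractions $\alpha_1,\dots,\alpha_d$, and $\hat u$ on the rest. These are ordinary controls, and their increments $(k_j(\alpha),\gamma_j(\alpha))$ are continuous in $\alpha$. The indicator functions of the pieces converge weakly\* to the weights, uniformly in $\alpha$. By Gronwall's inequality, $(k_j,\gamma_j)\to(k,\gamma)$ uniformly for small $\alpha$.

Choose $a>0$ so that $\beta+J^+e$ is strictly positive for $e\in M'$, $|e|\le a$. Put $(\alpha,s)=\varepsilon(\beta+J^+e)$. For small $\varepsilon$, and then large $j$, the continuous map

$$e\mapsto\varepsilon^{-1}F\big(k_j(\alpha),\gamma_j(\alpha)+s\big)$$

differs from the identity by at most $a$ on this ball. By Brouwer's theorem it has a zero. This contradicts (3.2) and proves the claim.

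Take a nonzero functional on $M'$ which is nonnegative on the cone, and compose it with $\pi$. We obtain $(\lambda,\Psi)\ne0$ in $\mathbb R_+\times P^*$ with

$$\lambda G_y+\Psi\Lambda=0,\qquad \lambda(\gamma_v+G_kk_v)+\Psi\Phi_kk_v\ge0\quad\text{for all }v. \tag{3.3}$$

*Step 3. The adjoint trajectory.* By (2.1) and (3.3), $\Psi z=-\lambda G_yRz-\Psi Kz$. Hence $|\Psi z|\le c\|z\|_{(1)}$. Since $\|k^g\|_\infty\le c\|g\|_{L^1}$, there is also a bounded function $\psi_0$ on $(0,\theta)$ with

$$-\int_0^\theta\psi_0\cdot g\,dt=\lambda\Big(\int_0^\theta\nabla_xf_0\cdot k^g\,dt+G_kk^g\Big)+\Psi\Phi_kk^g . \tag{3.4}$$

Thus

$$\langle\psi,z\rangle=\int_0^\theta\psi_0\cdot z\,dt+\Psi(z1_{(\theta,T)})$$

defines an adjoint trajectory, and $(\lambda,\psi)\neq0$.

Let $\zeta\in C_c^\infty(0,T-1)$ and $g=\Lambda(\zeta,0)|_{(0,\theta)}$. Then $\zeta=\widetilde{k^g}+\xi$ with $(\xi,0)\in Y$. Adding (3.4) to the equality in (3.3) gives

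$$\lambda\int_0^T\nabla_xf_0\cdot\zeta\,dt+\langle\psi,\Lambda(\zeta,0)\rangle=0,$$

which is (1.4). The same equality with $y=(0,\eta)$ gives (1.5) on $(\theta,T)$.

By (3.4), the inequality in (3.3) reads $\int_0^\theta(\psi\cdot\Delta_vf-\lambda\Delta_vf_0)\,dt\le0$. Let $v$ equal a point of a countable dense subset of $U$ on an arbitrary measurable set, and $\hat u$ elsewhere. This gives (3.1). ∎

The assumption $\hat u\in\mathcal E^\infty$ can be a consequence of the final condition itself. Call $\varphi_1$ *continuable* if it extends to a smooth function on some $[T-1,T+\varepsilon]$ which solves the differential equation on $[T,T+\varepsilon]$ with a smooth control. Equilibria and segments of smooth trajectories are continuable.

**Theorem 3.2**

*Let $f$ be affine in $u$ and let $\varphi_1$ be continuable. Then every process satisfying (C2) has $u\in\mathcal E^\infty$. For such processes Theorem 3.1 therefore needs no regularity assumption on the bounded measurable control.*

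**Proof.** Extend the process to $T+\varepsilon$ by the continuation, and put $\Omega=(T-1,T+\varepsilon)$. We prove for $j=0,\dots,\nu-1$ that

$$u\in W^{j-i,\infty}(T-1-i,T+\varepsilon),\quad x\in W^{j-i+1,\infty}(T-1-i,T+\varepsilon),\qquad0\le i\le j. \tag{3.5}$$

The case $j=0$ is clear, and the case $j=\nu-1$ contains the assertion. Assume (3.5) for some $j\le\nu-2$, and put

$$a_i(t)=x^{(j-i+1)}(t-i),\qquad b_i(t)=u^{(j-i)}(t-i).$$

Differentiate the equation $j-i$ times at the point $t-i$. Modulo functions Lipschitz on $\Omega$, we get

$$a_i(t)\equiv B(t-i)b_i(t)+\sum_{l=0}^rA_l(t-i)\,a_{i+1}(t+1-h_l)\quad(i<j),$$

$$a_j(t)\equiv B(t-j)b_j(t). \tag{3.6}$$

For $i<j$ the omitted terms are smooth functions of $t$ and of derivatives of order less than $j-i$, which are Lipschitz by (3.5). For $i=j$ we used that $f$ is affine in $u$. For the same reasons, all the matrices in (3.6) are Lipschitz on $\Omega$. So is $\Gamma_{j+1}$, and by (C2) it has a Lipschitz left inverse on $\Omega$ once $\varepsilon$ is decreased.

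The function $a_0$ is smooth on $\Omega$. By (3.5) with $i-1$ in place of $i$, the functions $a_1,\dots,a_j$ are Lipschitz on $(T,T+1+\varepsilon)$. Suppose they are Lipschitz on $(\tau,T+1+\varepsilon)$ for some $\tau\le T$, and let $\tau'=\max(\tau-\delta,T-1)$. On $(\tau',T+\varepsilon)$ the terms of (3.6) with $l<r$ are then Lipschitz, and successive substitution gives

$$a_0\equiv\Gamma_{j+1}\,(b_0,\dots,b_j).$$

So all $b_i$ are Lipschitz on this interval, and by (3.6) so are all $a_i$. The two intervals overlap, so $\tau$ can be replaced by $\tau'$.

After finitely many steps, all $a_i$ and $b_i$ are Lipschitz on $\Omega$. Together with (3.5), this gives (3.5) for $j+1$ and $i\le j$. The case $i=j+1$ is trivial. ∎

For $\nu=2$ only the relation $a_0\equiv Bb_0$ on $(T-1,T)$ is needed, so any smooth $\varphi_1$ will do.

## 4. NORMALITY AND THE SHIFTED PENALTY METHOD

In this section we assume that:

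- $f$ is autonomous and affine in $u$, with $f(0,0)=0$;
- $\varphi_1=0$, $U=\mathbb R^m$ and $T>n$;
- the constant matrices of the linearization at the origin satisfy (C1), (C2) and (C3).

For $m<n$ and $\nu=\lceil n/m\rceil$, conditions (C1) and (C2) exclude only a proper algebraic set of pairs $(A,B)$. For $m=1$ they say that $(A,B)$ is controllable.

**Lemma 4.1**

*Let $q=2$ or $q=\infty$. Suppose $\dot x=f(x[t],u)+z$ with $z\in P_0^q$, and (1.3) holds. If*

$$\kappa=\|\varphi_0\|_\infty+\|u\|_{L^q}+\|z\|_{(q)}$$

*is small enough, then $\dot x,u\in\mathcal E_T^q$ and $\|(\dot x,u)\|_{(q)}\le c\kappa$.*

**Proof.** Gronwall's inequality gives $\|x\|_{W^{1,q}(0,T)}\le c\kappa$. Continue $x,u,z$ by zero and take $\varepsilon=1$. Repeat the induction (3.5) with $W^{k,q}$ in place of $W^{k,\infty}$, adding the assertion that all the norms are $O(\kappa)$. Recall that $W^{1,q}$ is an algebra embedded in $C$.

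The matrices in (3.6) are within $O(\kappa)$ of their values at the origin in $W^{1,q}(\Omega)$. So the left inverse of $\Gamma_{j+1}$ exists and is uniformly bounded in this space. The omitted terms are $f(x[t-j],0)$, products containing a lower derivative of $x$ or $u$, and $z^{(j-i)}(t-i)$. Each is $O(\kappa)$ in $W^{1,q}(\Omega)$, the last because $j\le\nu-2$. The finitely many steps of the argument thus preserve the bound $O(\kappa)$.

The required derivatives vanish at $T$, because (3.5) holds for the functions continued by zero. ∎

**Theorem 4.1**

*There is $\kappa>0$ such that every optimal process with $\|\hat x\|_{C[-1,T]}+\|\hat u\|_\infty\le\kappa$ satisfies the conclusions of Theorem 3.1 with $\lambda=1$ and exactly one adjoint trajectory.*

**Proof.** By Lemma 4.1, $\hat u\in\mathcal E^\infty$, and the coefficients along the process are close in $\mathcal E^\infty$ to those at the origin. So (C1) holds and Theorem 3.1 applies. Surjectivity is an open property, so by Theorem 2.2 the operator $\Lambda$ along the process is onto. By Proposition 2.1, $\mathcal N=\{0\}$. This gives both $\lambda\ne0$ and uniqueness. ∎

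Now let $Q=\int_0^T|u|^2dt$ and admit controls in $L^2$. Take the Hilbert spaces $Y=Y_0^2$ and $P=P^2_0$. To $y=(\xi,u)\in Y$ associate the function $x$ equal to $\varphi_0$ on $[-1,0]$ and to $\chi\varphi_0(0)+\xi$ afterwards. It satisfies (1.3). Put

$$S(y)=\dot x-f(x[\cdot],u).$$

Since $f$ is affine in $u$ and $f(0,0)=0$, this is a smooth map of $(\varphi_0,y)$ into $P$. Its derivative in $y$ at the origin is $\Lambda$. The Lagrangian and the algorithm of [13] for the constraint $S(y)=0$ are

$$L(y,v)=Q(y)+\varrho\|S(y)-v\|^2_{(2)}-\varrho\|v\|^2_{(2)},$$

$$y_j\ \text{ minimizes }L(\cdot,v_j)\text{ over }Y,\qquad v_{j+1}=v_j-S(y_j). \tag{4.1}$$

**Theorem 4.2**

*There are $\kappa,c>0$ and $\varrho_0>c$ such that the following holds for $\|\varphi_0\|_\infty\le\kappa$ and $\varrho\ge\varrho_0$.*

*The problem has exactly one global solution $\hat y$. For $\|v\|\le\kappa$ the function $L(\cdot,v)$ has exactly one global minimizer, and for some $\hat v$ in this ball the minimizer is $\hat y$. If $\|v_1\|\le\kappa$, the shifts in (4.1) stay in the ball, and*

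$$\|v_{j+1}-\hat v\|\le\frac c\varrho\,\|v_j-\hat v\|,\qquad\|y_j-\hat y\|\le c\,\|v_j-\hat v\| .$$

**Proof.** Lemma 4.1, applied to the linearized system, gives by homogeneity

$$\|y\|^2\le c\,\big(Q(y)+\|\Lambda y\|^2\big). \tag{4.2}$$

Consider the following equations for $(y,\mu)\in Y\times P$:

$$Q'(y)+2S'(y)^*\mu=0,\qquad S(y)-\varepsilon\mu=v. \tag{4.3}$$

For $(\varphi_0,\varepsilon,v)=0$ they have the zero solution. Their derivative there is invertible, because $\Lambda$ is onto and $Q$ is coercive on $\ker\Lambda$ by (4.2). So for small parameters there is a solution $(y,\mu)$ which tends to zero with them and is uniformly Lipschitz in $v$.

Take $\varepsilon=1/\varrho\le1$ and define

$$V(y')=Q(y')+\|S(y')-S(y)+\mu\|^2 .$$

Since $\varrho(S(y)-v)=\mu$, we have

$$L(y',v)-L(y,v)=V(y')-V(y)+(\varrho-1)\|S(y')-S(y)\|^2 .$$

By (4.3), $V'(y)=0$. By (4.2), for small parameters $V$ is strictly convex on a fixed ball about zero which contains $y$. If $V(y')\le V(y)$, then $Q(y')$ and $\|S(y')\|$ are small, and Lemma 4.1 puts $y'$ in that ball. So $y$ is the only global minimizer of $V$, and hence of $L(\cdot,v)$.

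The update in (4.1) is $v\mapsto v-S(y)=-\mu/\varrho$. For large $\varrho$ it maps the ball $\|v\|\le\kappa$ into itself with Lipschitz constant $c/\varrho$. Let $\hat v$ be its fixed point and $\hat y$ the corresponding minimizer. Then $S(\hat y)=0$, and both estimates follow.

Finally, any feasible pair with cost at most $Q(\hat y)$ belongs to $Y$ by Lemma 4.1. On feasible pairs $L(\cdot,\hat v)=Q$, so that pair is $\hat y$. ∎

## 5. EXAMPLES

**Example 1**

Let $n\geq 2$, $U=\mathbb R$, $T>n$, and let $\varphi_1$ be continuable. For arbitrary smooth $g_j$ consider

$$\dot x_1=u+g_1(t,x[t]),\qquad\dot x_j=x_{j-1}(t-1)+g_j(t,x_j[t],\dots,x_n[t]),\quad j=2,\dots,n.$$

The system and target of Example 2 in [13] are of this form, with $n=2$ and $g_j=0$.

*Every optimal process satisfies the maximum principle with $\nu=n$ and $\lambda=1$.*

Indeed, along any process $\Gamma_n$ is bounded and triangular with unit diagonal. So (C1) and (C2) hold, and Theorems 3.2 and 3.1 apply.

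Let $\psi\in\mathcal N$. Then $\psi_1=0$. If $\psi_1,\dots,\psi_j$ vanish on $(j-1,T)$, the $j$-th equation of (1.4) gives $\psi_{j+1}=0$ on $(j,T)$. Thus $\psi=0$ on $(n-1,T)$. Given a test function $z$, solve $\Lambda(\xi,0)=z$ forwards and cut $\xi$ off smoothly inside $(n-1,T-1)$. This gives an element of $Y_0^\infty$ whose image differs from $z$ only where $\psi$ vanishes. Hence $\langle\psi,z\rangle=0$, and $\mathcal N=\{0\}$.

**Example 2**

Take $x\in\mathbb C^4=\mathbb R^8$, $U=\mathbb C^2$, $T=17/8$ and $\varphi_0=\varphi_1=0$. The problem is

$$\text{minimize}\quad\int_0^T\big(|u_1|^2+|u_2|^2+\operatorname{Re}x_1\big)\,dt$$

subject to

$$\begin{aligned}\dot x_1&=u_1,&\qquad\dot x_2&=16i\,x_2+x_1(t-1)+|x_1|^2,\\ \dot x_3&=u_2,&\dot x_4&=x_4(t-1)+x_3-x_2-x_2u_2 .\end{aligned} \tag{5.1}$$

With $\nu=2$, the zero process satisfies (C2), (C3) and $\operatorname{rank}[A,B]=8$. But $\Gamma_2$ has rank $6$, so (C1) fails.

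**Theorem 5.1**

*The zero process is the only global solution of this problem. No nonzero pair $\lambda\in\mathbb R$, $\psi\in\mathcal D'(0,T)$ satisfies (1.4) and, on $(0,T)$, equation (1.5). Thus (C1) cannot be omitted from Theorem 3.1.*

**Proof.** For any process, (5.1) on the final interval gives $x_1(t-1)=x_4(t-1)=0$ there. So $x_1=x_4=0$ on $[1/8,T]$. If $x_1\equiv0$, the cost is positive unless $u=0$.

Suppose $x_1\not\equiv0$. On $[1/8,1]$ we have

$$x_2(t)=a\,e^{16it},\qquad a=\int_0^{1/8}e^{-16is}|x_1(s)|^2ds .$$

Here $a\ne0$, because $\operatorname{Re}(e^{i}a)\ge\cos1\cdot\int|x_1|^2>0$. On the same interval the last equation of (5.1) reads $\dot x_3-x_3/x_2=-1$. With $E=\exp\big(1/(16i\,x_2)\big)$ it becomes

$$\frac{d}{dt}(x_3E)=-E .$$

The function $E$ has period $\omega=\pi/8$, and its power series shows that its mean value is $1$. As $x_2$ makes a full turn in each period, there is $t_0\in[1/8,1/8+\omega]$ with $|E(t_0)|\le1$. Since $t_0+\omega<1$, we can integrate over one period:

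$$|x_3(t_0+\omega)-x_3(t_0)|=\frac{\omega}{|E(t_0)|}\ge\omega .$$

Hence $\int|u_2|^2\ge\omega$. Also $|\int x_1|\le\frac18\|u_1\|_{L^2}$. So the cost is at least $\pi/8-1/256>0$, which proves the first assertion.

At the zero process, (1.5) gives $\psi_1=\psi_3=0$. Then (1.4) says that on $(0,9/8)$

$$\psi_2(t+1)=\lambda,\qquad\dot\psi_2=16i\,\psi_2+\psi_4,\qquad\psi_4=0,\qquad\dot\psi_4=-\psi_4(t+1).$$

The last two equations give $\psi_4=0$ on $(0,9/8)\cup(1,T)=(0,T)$. On the overlap $(1,9/8)$ the first two give $16i\lambda=0$. So $\lambda=0$, and then $\psi_2=0$ on $(0,T)$. ∎

The mechanism is that a small variation of $x_1$ turns an algebraic constraint into a singularly perturbed differential equation. That equation passes from stability to instability, as in the delayed loss of stability [16], and has no solution with small derivative.

## 6. CONCLUSIONS

The final function constraint of a nonlinear time-lag system can be handled by one fixed norm, placed on the state equation. Under (C1) this norm yields a maximum principle with nonzero multipliers for any number of controls and any constant lags, for controls of staircase regularity. For control-affine systems with a continuable target, (C2) supplies that regularity. Near an equilibrium as in Section 4, the same norm gives normal multipliers and a nonlinear counterpart of the convergence theorem of [13]. Example 2 shows that optimality alone does not imply the multiplier rule, even with distributions as multipliers.

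On the last $\nu$ lag intervals the control constraint was assumed inactive, and only stationarity of the Hamiltonian was proved there. Processes along which $\Gamma_\nu$ loses rank at isolated times are not covered, and (C1) is not claimed to be necessary for each individual problem.
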